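# A three-point proof of global convergence for a hybrid conjugate gradient method with strong Wolfe conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaelo, Mtagulwa and Thuto proved that their restarted hybrid conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the strong Wolfe conditions, provided that the level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof that examines only the limits of three consecutive iterates. It needs no Zoutendijk condition, no estimate of the length of the search directions and no infinite series. For the same directions and restart rule, and a bounded level set, it applies to any nonnegative update coefficient and any continuous gradient.

**Keywords** Conjugate gradient method · Global convergence · Powell restart · Strong Wolfe conditions

**Mathematics Subject Classification** 90C30 · 65K05

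## Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is smooth with gradient $g$. From a point $x_0$, a conjugate gradient method produces the iterates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k. \tag{2}$$

We write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, and use the Euclidean norm throughout. The step size $\alpha_k>0$ obeys the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{4}$$

with $0<\delta<\sigma<1$. The direction $d_k$ combines $-g_k$ with $d_{k-1}$ through a coefficient $\beta_k$. The Hestenes–Stiefel, Liu–Storey, Dai–Yuan and Conjugate Descent coefficients are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}},\quad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}.$$

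Kaelo, Mtagulwa and Thuto [7] merged these four into one method. Their main result [7, Theorem 3.1] is that $\liminf\|g_k\|=0$ if the initial level set is bounded and $g$ is Lipschitz continuous near it. Their proof rests on the condition of Zoutendijk [13],

$$\sum_{k\ge0}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty. \tag{5}$$

They bound $\beta_k$ from above, derive a recursion for $\|d_k\|$, and contradict (5) by comparison with the harmonic series. This is the scheme of Al-Baali [1] and of Dai and Yuan [4]. Zhang et al. [12] applied it to directions of the form used in [7], and it also underlies the recent analysis of Lucambio Pérez and Prudente [9].

Gilbert and Nocedal [5] introduced a second scheme, for nonnegative coefficients that are bounded and become small after short steps. Assuming that the gradients stay away from zero, they deduce from (5) that the directions turn slowly. A growth estimate for $\|d_k\|$ then yields blocks of iterations with many long steps, which cannot fit in a bounded set. Variants were given by Hager and Zhang [6] and Narushima et al. [10]. In related work, Dai and Yuan [3] studied the convergence of the Beale–Powell restart algorithm, and Li et al. [8] treated non-Lipschitz gradients by truncating $\beta_k$ to enforce an angle condition.

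In this paper, we prove the theorem of [7] without (5) and without estimating $\|d_k\|$. If the theorem failed, an accumulation point of the iterates farthest from the origin would lie strictly between two other accumulation points, which is absurd. The idea of setting nearly straight motion against boundedness is due to Gilbert and Nocedal [5], and the farthest point is a classical device of convex geometry. Our contribution is to combine them with the restart rule already present in the method, so that three consecutive iterates suffice.

The next section recalls the method. Section 3 contains the proof, Sect. 4 compares it with the earlier arguments, and Sect. 5 concludes.

## The hybrid conjugate gradient method

The coefficient proposed in [7] is

$$\beta_k^{PKT}=\begin{cases}\dfrac{\|g_k\|^2-g_k^Tg_{k-1}}{\max\{d_{k-1}^Ty_{k-1},\,-g_{k-1}^Td_{k-1}\}},&\text{if }0<g_k^Tg_{k-1}<\|g_k\|^2,\\[3mm] \dfrac{\|g_k\|^2}{\max\{d_{k-1}^Ty_{k-1},\,-g_{k-1}^Td_{k-1}\}},&\text{otherwise.}\end{cases} \tag{6}$$

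Let

$$P_kv=v-\frac{g_k^Tv}{\|g_k\|^2}\,g_k$$

be the orthogonal projection of $v$ onto $g_k^\perp$. With $\beta_k=\beta_k^{PKT}$, the direction in [7, Eq. (8)] reads

$$d_k=\begin{cases}-g_k,&\text{if }k=0\text{ or }|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2,\\ -g_k+\beta_kP_kd_{k-1},&\text{otherwise.}\end{cases} \tag{7}$$

The test in the first line is the restart criterion of Powell [11]. Directions of the form in the second line appear in Zhang et al. [12] and Cheng [2].

**Algorithm 1** The method of Kaelo, Mtagulwa and Thuto

1. Choose $x_0\in\mathbb R^n$, $0<\delta<\sigma<1$ and a tolerance $\epsilon\ge0$. Put $k=0$.
2. Stop if $g_k=0$ or $\|g_k\|<\epsilon$.
3. Form $d_k$ by (7), with $\beta_k=\beta_k^{PKT}$ when $k\ge1$.
4. Take $\alpha_k>0$ satisfying (3) and (4), and define $x_{k+1}$ by (2).
5. Increase $k$ by one and return to step 2.

The convergence theorem concerns runs that do not stop, so we assume from now on that $g_k\neq0$ for every $k$.

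## Global convergence of the method

We make two assumptions.

**Assumption 3.1** The set $X=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.2** The function $f$ is continuous on $\mathbb R^n$ and continuously differentiable in a neighbourhood of $X$.

Together they make $X$ compact. Both hold in the setting of [7], where $f$ is smooth and $g$ is also required to be Lipschitz continuous near $X$.

**Lemma 3.1** *For any coefficients $\beta_k$, the directions (7) satisfy $g_k^Td_k=-\|g_k\|^2$. Moreover, $\beta_k^{PKT}>0$ for all $k\geq1$.*

*Proof* The identity holds because $P_kd_{k-1}$ is orthogonal to $g_k$. The denominator in (6) is therefore at least $\|g_{k-1}\|^2>0$, and the numerator is positive in both cases. □

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold. Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, either with $\beta_k=\beta_k^{PKT}$ or with any other coefficients $\beta_k\ge0$. Then*

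$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Suppose instead that $\|g_k\|\ge r>0$ for all $k$. By (3) and Lemma 3.1,

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k\|g_k\|^2.$$

Hence the iterates stay in the compact set $X$, the values $f(x_k)$ converge, and $\alpha_k\|g_k\|^2\to0$. Using $\|g_k\|\ge r$ and (4), we obtain

$$\alpha_kg_k\to0,\qquad \|s_k-P_{k+1}s_k\|=\frac{|g_{k+1}^Ts_k|}{\|g_{k+1}\|}\le\frac{\sigma\alpha_k\|g_k\|^2}{r}\to0. \tag{8}$$

Choose a subsequence of indices $k$ along which $\|x_k\|$ tends to $\limsup_{i\to\infty}\|x_i\|$ and $(x_{k-1},x_k,x_{k+1})$ converges, say to $(a,b,c)\in X^3$. All limits below are taken along this subsequence. By its choice,

$$\|a\|\le\|b\|,\qquad\|c\|\le\|b\|. \tag{9}$$

*The point $b$ differs from $a$ and from $c$.* Otherwise, with $j=k$ or $j=k+1$, the iterates $x_{j-1}$ and $x_j$ have a common limit $z$, and $g(z)\neq0$. Then $g_j^Tg_{j-1}/\|g_j\|^2\to1$, so the restart rule gives $d_j=-g_j$ for all large $j$. By (8), $x_{j+1}=x_j-\alpha_jg_j\to z$ as well, and so $g_{j+1}^Tg_j/\|g_j\|^2\to1$. This is impossible, because (4) with $d_j=-g_j$ bounds that ratio by $\sigma<1$.

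*The point $b$ lies between $a$ and $c$.* Multiplying (7) by $\alpha_k$ gives

$$s_k+\alpha_kg_k=\mu_kP_ks_{k-1},$$

where $\mu_k=0$ at a restart and $\mu_k=\alpha_k\beta_k/\alpha_{k-1}\ge0$ otherwise. By (8), the left side tends to $c-b$, while $P_ks_{k-1}\to b-a\ne0$. Taking norms shows that $\mu_k\to\mu=\|c-b\|/\|b-a\|>0$. Therefore

$$c-b=\mu(b-a).$$

Now $\|a\|\le\|b\|$ implies $b^T(b-a)\ge0$, whence

$$\|c\|^2=\|b\|^2+2\mu\,b^T(b-a)+\|c-b\|^2>\|b\|^2.$$

This contradicts (9). □

The case $\beta_k=\beta_k^{PKT}$ contains [7, Theorem 3.1] for the whole range $0<\delta<\sigma<1$. In particular, under Assumptions 3.1 and 3.2, Algorithm 1 cannot run forever when $\epsilon>0$.

## Comparison with earlier proofs

The algorithm is unchanged, so we refer to [7] for its numerical performance and compare only the proofs.

The algebra in [7] can be shortened by applying Pythagoras' theorem to (7), which gives the most economical form of the first scheme known to us. Even in that form, four steps remain after Lemma 3.1:

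1. Prove that $\beta_k^{PKT}\le\|g_k\|^2/\|g_{k-1}\|^2$.
2. Deduce the recursion
$$\frac{\|d_k\|^2}{\|g_k\|^4}\le\frac{\|d_{k-1}\|^2}{\|g_{k-1}\|^4}+\frac1{\|g_k\|^2},$$
and sum it over the preceding iterations.
3. Bound $\alpha_k$ from below by means of the Lipschitz constant, and derive (5). In [7], (5) is stated without proof as Lemma 3.2.
4. Compare (5) with the harmonic series.

None of these steps occurs in Sect. 3. Nor are they implicit there: Theorem 3.1 allows arbitrarily large coefficients and non-Lipschitz gradients, for which the bounds in steps 1–3 are unavailable. Table 1 lists what each argument uses.

**Table 1** Ingredients of the convergence proofs

| Ingredient | First scheme, as in [7] | Second scheme [5] | Sect. 3 |
|---|---|---|---|
| Upper bound on $\beta_k$ | Yes | Yes | No |
| Lipschitz constant | Yes | Yes | No |
| Zoutendijk condition | Yes | Yes | No |
| Growth recursion for the directions | Yes | Yes | No |
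| Comparison of infinite series | Yes | Yes | No |
| Counting long steps in blocks | No | Yes | No |
| Restart or small $\beta_k$ after a short step | No | Yes | Yes |
| Convergent subsequence of iterates | No | No | Yes |

The first scheme does give information beyond the theorem of [7]. It yields an explicit bound on the number of iterations, and it remains valid if the restart test is deleted. Our proof gives no rate and relies on that test, although the threshold $0.2$ may be replaced by any number in $(0,1)$.

## Conclusion

We have derived the global convergence theorem of Kaelo, Mtagulwa and Thuto from two observations about a run whose gradients stay away from zero. The restart rule keeps consecutive iterates apart, and the sign of $\beta_k$ aligns consecutive steps in the limit. These facts are incompatible at an accumulation point of largest norm. For the restarted directions (7) with strong Wolfe steps and a bounded level set, the conclusion $\liminf\|g_k\|=0$ thus requires only a continuous gradient and $\beta_k\ge0$.
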